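\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\conv}{conv}
\title{Random similarities stably identify every low-rank representation
outside an optimal number of items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Representations are often inferred from a small sample of pairwise similarities. Mahner et al.\ showed that, under a Jacobian rank condition, the sample determines a generic rank-$r$ similarity matrix among nearby matrices of the same rank. Here we prove a global and quantitative version for random samples. Suppose the diagonal is observed and each pair among $n$ items is observed with probability $p$. With high probability, one sample works simultaneously for all positive semi-definite matrices of rank at most $r$ and all positive semi-definite fits of any rank with the same diagonal: after $O_\delta(r\log(enp)/p)$ items are discarded, the total squared error is at most $(1+\delta)/p$ times the squared error on the sample. No genericity, incoherence or conditioning is assumed, and the bound extends to full-rank matrices and inexact diagonals. The number of discarded items is optimal up to a constant factor, even for one fixed matrix with a non-negative factor. We also show that a fixed matrix is exactly determined outside $O(r\log(2r)/p)$ items, and that the threshold for completely determining all factors in general position is $np\asymp\log n+r\log r$.
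\end{abstract}

\section{Introduction}

A basic question about an incomplete similarity matrix is how much the measured entries say about the others. The answer matters both for recovering a representation and for validating one on held-out similarities. Mahner et al.\ (2026) raised this question for Similarity-Based Representation Factorization (SRF), which fits $S\approx WW^\top$ with a non-negative $n\times r$ factor $W$. Their theorem on the identifiability of $S$ assumes that the Jacobian of the observed entries has rank $nr-\binom r2$ at some point. It concludes that, for $W$ outside a null set, every missing entry is locally an analytic function of the observations.

This leaves several gaps. The rank condition has to be checked. Sparse factors, which SRF is designed to find, form a null set themselves. A local statement at the true rank does not cover distant solutions, or the larger ranks tried during model selection. Finally, analytic dependence gives no bound on how strongly errors are amplified.

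Two lines of work address parts of this problem. The first uses rigidity theory (Singer and Cucuringu, 2010), where thresholds for random graphs are now well understood (Lew et al., 2023; Peled and Peleg, 2024; Krivelevich et al., 2026). These results concern generic configurations and competitors of the same dimension. Montgomery et al.\ (2024) removed genericity for points on a line. The second line is matrix completion (Cand\`es and Recht, 2009). A fixed matrix of coherence $\mu$ can be recovered from $O(\mu nr\log n)$ entries (Yan et al., 2026). Guarantees that hold for many matrices at once have used strong incoherence and order $nr^2$ entries (Bhojanapalli and Jain, 2014), or a bound on the largest entry (Negahban and Wainwright, 2012). Closest to our setting, Kelner et al.\ (2023) gave a fast algorithm that stably completes 99\% of the rows and columns of any fixed rank-$r$ matrix from $n^{1+o(1)}r$ entries.

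Here we determine, up to a constant factor, how many items must be set aside for stable identification when nothing is assumed about the factor. In particular, $O(nr\log(2r))$ random entries control 99\% of the items, for all matrices and all fitted ranks at once. The closest technical precedent is the work of Chen and Zhang (2026) on the inertia bound of dense random graphs (see Methods).

\section{Results}

We use the observation model of SRF. The diagonal is observed, and each pair of distinct items belongs to the observation set $\Omega$ independently with probability $p$. We write $H_U$ for the principal submatrix of $H$ on $U$, and $\|H\|_\Omega^2$ for the sum of squares of its observed off-diagonal entries. Formal statements and proofs are in the appendices.

\subsection{Training error controls the error on unobserved similarities}

Our main result is Theorem~\ref{thm:main}. Fix $0<\delta\le1$ and suppose $np\ge1$. With probability at least $1-n^{-2}$, for all $r\ge1$ and all positive semi-definite $S$ and $X$, there is a set $U$ containing all but $C\delta^{-5}r\log(enp)/p$ items such that
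\begin{equation}\label{eq:main}
\|(X-S)_U\|_F^2\le\max\Bigl\{\frac{1+\delta}{p}\,\|X-S\|_\Omega^2,\ \frac{\tau^2}{r}\Bigr\},
\end{equation}
where
\begin{equation}\label{eq:tau}
\tau=\sum_i|X_{ii}-S_{ii}|+\sum_{k>r}\lambda_k(S)
\end{equation}
and the eigenvalues $\lambda_k(S)$ are in decreasing order. If $S$ has rank at most $r$ and $X$ matches its diagonal, then $\tau=0$. The error on $U$ is then at most $1+\delta$ times the value extrapolated from the training entries, whatever the rank of $X$. In particular, all exact fits agree with $S$ on one common set $U$ (Corollary~\ref{cor:exact}).

\subsection{The number of discarded items cannot be reduced}

For $8/n\le p\le1/2$, at least $\frac18\min\{n,r\log(np)/p\}$ items must be discarded in the worst case (Theorem~\ref{thm:lower}). This is true for a single non-negative matrix chosen before sampling, even if the right side of \eqref{eq:main} is multiplied by an arbitrary constant. It is also true for exact fits if the matrix may depend on the sample.

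\subsection{For a fixed matrix, the undetermined set does not grow with $n$}

The lower bound leaves one case open, namely exact fits to a matrix chosen before sampling. There the loss is only $O(r\log(2r)/p)$ items, independently of $n$ (Theorem~\ref{thm:fixed}).

\subsection{General position removes the exceptional items}

Once $np\ge C(\log n+r\log r)$, with high probability the sample determines all of $WW^\top$, among fits of any rank, for every $W$ in general position. The Jacobian of the observations then has rank $nr-\binom r2$ at every such $W$, so the rank condition becomes a conclusion. If $np\le c(\log n+r\log r)$ and $p\le1/2$, uniqueness fails on an open set of positive factors (Theorem~\ref{thm:gp}).

\section{Discussion}

Mahner et al.\ argued that noise-free validation error vanishes at every rank above the true one, because the true matrix remains feasible. Feasibility does not exclude other exact fits, and Theorem~\ref{thm:gp} shows that these can persist up to order $nr\log r$ observations. Corollary~\ref{cor:exact} supplies the missing uniqueness outside a small set of items. Inequality~\eqref{eq:main} shows that this leakage survives approximate fits and approximately low rank.

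The results also apply to rectangular matrices. If $\Delta$ is a difference of two matrices of rank at most $r$, then $\bigl(\begin{smallmatrix}0&\Delta\\\Delta^\top&0\end{smallmatrix}\bigr)$ has zero diagonal and at most $2r$ negative eigenvalues. Taking $X$ and $S$ to be its positive and negative parts gives \eqref{eq:main} at rank $2r$ with $\tau=0$.

Several limitations remain. We treat random observation sets, whereas the theorem of Mahner et al.\ covers any set satisfying its rank condition. We need the diagonal, without which any symmetric off-diagonal data have a positive definite completion. The set $U$ in \eqref{eq:main} depends on $S$ and $X$, and we give no procedure for finding it from the data. We have not optimized the power of $\delta$, and we do not know whether the factor $\log(2r)$ in Theorem~\ref{thm:fixed} is necessary.

\section{Methods}

\subsection{Notation}

Logarithms are natural, and $c,C,C_1,C_2$ are positive absolute constants. The values of $c$ and $C$ may change between statements. For a matrix $H$, the sum $\|H\|_\Omega^2=\sum H_{ij}^2$ runs over ordered pairs with $\{i,j\}\in\Omega$. Two items are \emph{neighbors} if their pair is observed. A \emph{completion} of $S$ is a positive semi-definite matrix, of any rank, that agrees with $S$ on $\Omega$ and on the diagonal. A set $U$ is \emph{determined} if $X_U=S_U$ for every completion $X$. A factor $W\in\mathbb R^{n\times r}$ with rows $w_i$ is in \emph{general position} if any $r$ rows are linearly independent.

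\subsection{Results used without proof}

\paragraph{Grothendieck's inequality.} If $x_i,y_i$ ($i\in T$) are Euclidean vectors of norm at most one, then the matrix $(\langle x_i,y_j\rangle)$ lies in $2\conv\{uv^\top:u,v\in\{\pm1\}^T\}$ (Krivine, 1979).

\paragraph{Concentration.} For a random variable $Y\in[-1,1]$, Hoeffding's lemma gives $\log\mathbb Ee^{sY}\le s\mathbb EY+s^2/2$. For a sum $Y$ of independent indicators, the Chernoff bounds give $\mathbb P(Y\le\mu/2)\le e^{-\mu/8}$ if $\mathbb EY\ge\mu$, and $\mathbb P(Y\ge2\mu)\le e^{-\mu/3}$ if $\mathbb EY\le\mu$.

\paragraph{Random graphs.} If $np\le\frac12\log n$, then with high probability some item has no neighbors. If $np\to\infty$ and $p\le1/2$, then with high probability $\Omega$ has chromatic number at most $Cnp/\log(np)$ (Bollob\'as, 1988; \L uczak, 1991). These two facts are used only in Theorem~\ref{thm:gp}(ii).

\subsection{Proof strategy and its origins}

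We shrink a few rows and columns of $X-S$ until no row carries much of its squared norm. Shrinking cannot increase the training error, and positive semi-definiteness bounds the nuclear norm of the result. We then show that a random sample sees almost its expected share of every such matrix.

Diagonal scaling was used to bound rank by Barak et al.\ (2011) and inertia by Kwan and Wigderson (2024). Chen and Zhang (2026) proved that a matrix of inner products of vectors in the unit ball, if supported on a dense random graph, has squared Frobenius norm $O(n\log n)$. They combined this with scaling to bound inertia. Lemma~\ref{lem:matrix} is a sparse, weighted and noise-tolerant counterpart of their estimate, and their result suggested that working with the convex hull of sign matrices should cost only one logarithm. That convex hull was used in matrix completion by Srebro and Shraibman (2005). Lemma~\ref{lem:hull} combines classical symmetrization, covering by multiplicative updates (Zhang, 2002), and approximation at many scales (Bourgain, 2014; Haviv and Regev, 2016). The spanning estimate in Theorem~\ref{thm:fixed} is a form of matroid sampling (Karger, 1998). The propagation step in Theorem~\ref{thm:gp} is standard in rigidity theory (e.g.\ Lew et al., 2023).

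\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
B. Barak, Z. Dvir, A. Wigderson, and A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. \emph{Proc. STOC}, 2011.

S. Bhojanapalli and P. Jain. Universal matrix completion. arXiv:1402.2324, 2014.

B. Bollob\'as. The chromatic number of random graphs. \emph{Combinatorica}, 8, 1988.

J. Bourgain. An improved estimate in the restricted isometry problem. In \emph{Geometric Aspects of Functional Analysis}, 2014.

E. J. Cand\`es and B. Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.}, 9, 2009.

Z. Chen and X.-D. Zhang. The order of the inertia bound for random graphs. arXiv:2611.27000, 2026.

I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. \emph{Proc. SODA}, 2016.

D. R. Karger. Random sampling and greedy sparsification for matroid optimization problems. \emph{Math. Program.}, 82, 1998.

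J. A. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian. Matrix completion in almost-verification time. arXiv:2308.03661, 2023.

M. Krivelevich, A. Lew, and P. Michaeli. Combinatorial sufficient conditions for graph rigidity and applications to random graphs. arXiv:2602.23713, 2026.

J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. \emph{Adv. Math.}, 31, 1979.

M. Kwan and Y. Wigderson. The inertia bound is far from tight. \emph{Bull. Lond. Math. Soc.}, 56, 2024.

A. Lew, E. Nevo, Y. Peled, and O. E. Raz. Sharp threshold for rigidity of random graphs. \emph{Bull. Lond. Math. Soc.}, 55, 2023.

T. \L uczak. The chromatic number of random graphs. \emph{Combinatorica}, 11, 1991.

F. P. Mahner et al. Similarity-based representation factorization for revealing interpretable dimensions in representational data. arXiv:2605.26921, 2026.

R. Montgomery, R. Nenadov, J. Portier, and T. Szab\'o. Global rigidity of random graphs in $\mathbb R$. arXiv:2401.10803, 2024.

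S. Negahban and M. J. Wainwright. Restricted strong convexity and weighted matrix completion: optimal bounds with noise. \emph{J. Mach. Learn. Res.}, 13, 2012.

Y. Peled and N. Peleg. On the rigidity of random graphs in high-dimensional spaces. arXiv:2412.13127, 2024.

A. Singer and M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. \emph{SIAM J. Matrix Anal. Appl.}, 31, 2010.

N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. \emph{Proc. COLT}, 2005.

H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

T. Zhang. Covering number bounds of certain regularized linear function classes. \emph{J. Mach. Learn. Res.}, 2, 2002.\par}

\appendix

\section{Stable identifiability for random observation patterns}

\begin{theorem}[Stable identifiability of $S$]\label{thm:main}
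Let $n\ge2$, $1/n\le p\le1$ and $0<\delta\le1$. With probability at least $1-n^{-2}$ the following holds. For every integer $r\ge1$ and all positive semi-definite $S,X\in\mathbb R^{n\times n}$, there is a set $U\subseteq[n]$ with
\[
n-|U|\le C\delta^{-5}\,\frac{r\log(enp)}{p}
\]
for which \eqref{eq:main} holds, with $\tau$ as in \eqref{eq:tau}.
\end{theorem}

The proof needs three lemmas. Throughout this appendix, $L=\log(enp)\ge1$.

\subsection{Sampling a convex hull}

For a vector $f$ and a set $A$ of coordinates, write $\|f\|_A^2=\sum_{j\in A}f_j^2$.

\begin{lemma}[Uniform lower bound]\label{lem:hull}
Let $F\subset[-1,1]^N$ be finite, with $\log|F|\le R$ and $R\ge1$. Let $\Omega\subseteq[N]$ contain each coordinate independently with probability $p$. For $0<\delta\le1$ and $z\ge0$, put $Q=R\log(e+pN/R)+z$. With probability at least $1-4e^{-z}$,
\[
p\|f\|_2^2\le(1+\delta)\|f\|_\Omega^2+C_1\delta^{-3}Q
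\qquad\text{for all }f\in\conv F.
\]
\end{lemma}

\begin{proof}
Put $\gamma=\delta/20$, $\varepsilon_k=2^{-k}$, $M=4pN+z$ and $\kappa=\log(e+M/R)$. Then
\[
\kappa R+z\le R\log(e+4pN/R)+2z\le3Q.
\]
Let $\Omega'$ be an independent copy of $\Omega$, and let $\Gamma=\Omega\cup\Omega'$. Since $\mathbb Ee^{|\Gamma|}\le e^{4pN}$, we have $|\Gamma|\le M$ with probability at least $1-e^{-z}$. In Steps 1--3 we condition on such a $\Gamma$ and on $\Omega\cap\Omega'$. The other elements of $\Gamma$ are then assigned to $\Omega$ or $\Omega'$ by independent fair coins.

\emph{Step 1: a family of test sets.} For a fixed $A\subseteq\Gamma$, let $s=|A\cap\Omega|$ and $s'=|A\cap\Omega'|$. The sum $s+s'$ is fixed, and $s'-s$ is a sum of at most $s+s'$ independent signs. Hence $\mathbb Ee^{\gamma(s'-s)}\le e^{\gamma^2(s+s')/2}$. With probability at least $1-e^{-y}$ we therefore have $s'-s\le\gamma(s+s')/2+y/\gamma$, which implies
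\begin{equation}\label{eq:test}
|A\cap\Omega'|\le(1+2\gamma)|A\cap\Omega|+2y/\gamma.
\end{equation}

A \emph{record of depth $k$} is an array $\pi=(\pi_{l,j,\sigma})$ of non-negative integers, indexed by $1\le l\le k$, $j\in\Gamma$ and $\sigma=\pm1$. Write $|\pi|$ for the sum of its entries. Let $f^\pi$ be the mean of the distribution on $F$ that gives $g$ a weight proportional to
\[
\exp\Bigl(\sum_{l,j,\sigma}\pi_{l,j,\sigma}\,\sigma\varepsilon_l\,g_j\Bigr).
\]
Since $e^{-\kappa}\le\min\{1/e,R/M\}$, the records of depth $k$ satisfy
\[
\sum_\pi e^{-\kappa|\pi|}=(1-e^{-\kappa})^{-2k|\Gamma|}\le\exp(4kMe^{-\kappa})\le e^{4kR}.
\]
For every $k\ge1$, every record $\pi$ of depth $k$ and every $q\in\{1,\dots,2^k\}$, consider \eqref{eq:test} with
\[
A(\pi,q)=\{j\in\Gamma:|f^\pi_j|>q\varepsilon_k\},\qquad y=\kappa|\pi|+6kR+z.
\]
The total failure probability is at most $e^{-z}\sum_{k\ge1}2^ke^{-2kR}\le e^{-z}$. Assume that all these inequalities hold.

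\emph{Step 2: one budget for all scales.} Let $f\in\conv F$ be the mean of a distribution $\mu^*$ on $F$. Start from the uniform distribution $\mu$ on $F$ and run stages $k=1,2,\dots$. During stage $k$, as long as some $j\in\Gamma$ and sign $\sigma$ satisfy $\sigma(f_j-\mathbb E_\mu g_j)>\varepsilon_k$, multiply $\mu(g)$ by $e^{\sigma\varepsilon_kg_j}$ and renormalize. By Hoeffding's lemma, each update lowers the relative entropy $\mathrm{KL}(\mu^*\|\mu)$ by
\[
\sigma\varepsilon_kf_j-\log\mathbb E_\mu e^{\sigma\varepsilon_kg_j}
\ge\sigma\varepsilon_k(f_j-\mathbb E_\mu g_j)-\varepsilon_k^2/2\ge\varepsilon_k^2/2.
\]
The relative entropy is non-negative and initially at most $R$. So every stage ends, and the numbers $m_k$ of updates in the stages satisfy
\begin{equation}\label{eq:budget}
\sum_km_k\varepsilon_k^2\le2R.
\end{equation}
The updates commute. The mean of $\mu$ after stage $k$ is therefore $f^{\pi_k}$ for a record $\pi_k$ of depth $k$ with $|\pi_k|=m_1+\dots+m_k$, and $|f_j-f_j^{\pi_k}|\le\varepsilon_k$ for all $j\in\Gamma$. Put $y_k=\kappa|\pi_k|+6kR+z$. Using \eqref{eq:budget}, $\sum_{k\ge l}\varepsilon_k^2=\frac43\varepsilon_l^2$ and $\sum_kk\varepsilon_k^2=\frac49$, we get
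\begin{equation}\label{eq:sum}
\sum_k\varepsilon_k^2y_k\le\tfrac83\kappa R+\tfrac83R+\tfrac13z\le6(\kappa R+z)\le18Q.
\end{equation}

\emph{Step 3: integrating over levels.} For $\theta\in(0,1)$, choose $k=k(\theta)$ with $\gamma\theta/2<\varepsilon_k\le\gamma\theta$, and let $q=\lfloor\theta/\varepsilon_k\rfloor-1$. Then $1\le q\le2^k$ and
\[
\{j\in\Gamma:|f_j|>\theta\}\subseteq A(\pi_k,q)\subseteq\{j\in\Gamma:|f_j|>(1-3\gamma)\theta\}.
\]
Thus \eqref{eq:test} gives
\[
\#\{j\in\Omega':|f_j|>\theta\}\le(1+2\gamma)\,\#\{j\in\Omega:|f_j|>(1-3\gamma)\theta\}+2y_{k(\theta)}/\gamma.
\]
Integrate against $2\theta\,d\theta$. The levels with $k(\theta)=k$ lie below $2\varepsilon_k/\gamma$, so they have measure at most $4\varepsilon_k^2/\gamma^2$. With \eqref{eq:sum}, this yields
\begin{equation}\label{eq:ghost}
\|f\|_{\Omega'}^2\le\frac{1+2\gamma}{(1-3\gamma)^2}\|f\|_\Omega^2+144\gamma^{-3}Q
\qquad\text{for all }f\in\conv F.
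\end{equation}
Unconditionally, \eqref{eq:ghost} holds with probability at least $1-2e^{-z}$.

\emph{Step 4: removing the second sample.} Call $\Omega$ bad if some $f\in\conv F$ has
\[
m:=p\|f\|_2^2>(1+\delta)\|f\|_\Omega^2+288\gamma^{-3}Q.
\]
Fix a bad $\Omega$ and such an $f$. The variable $\|f\|_{\Omega'}^2$ has mean $m$ and variance at most $m$. By Chebyshev's inequality, it is at least $(1-\gamma)m$ with probability at least $1-1/(\gamma^2m)\ge1/2$. In that case \eqref{eq:ghost} fails, because
\[
(1-\gamma)(1-3\gamma)^2(1+\delta)\ge(1-7\gamma)(1+20\gamma)\ge1+2\gamma.
\]
Hence $\mathbb P(\Omega\text{ is bad})\le4e^{-z}$, and we may take $C_1=288\cdot20^3$.
\end{proof}

\subsection{Sampling a matrix of inner products}

\begin{lemma}[Weighted sampling inequality]\label{lem:matrix}
Let $n,p,\delta$ be as in Theorem~\ref{thm:main}. With probability at least $1-n^{-2}$, for all Euclidean vectors $x_i,y_i$ and numbers $a_i\ge\max\{\|x_i\|^2,\|y_i\|^2\}$, $i\in[n]$, the matrix $K_{ij}=\langle x_i,y_j\rangle$ satisfies
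\[
p\|K\|_F^2\le(1+\delta)\|K\|_\Omega^2+C_2\delta^{-3}L\,\Bigl(\max_ia_i\Bigr)\sum_ia_i.
\]
\end{lemma}

\begin{proof}
For every $T\subseteq[n]$ of size $t>1/p$, apply Lemma~\ref{lem:hull} to the pairs $i<j$ in $T$, with
\[
F=\{(u_iv_j)_{i<j}:u,v\in\{\pm1\}^T\},\qquad R=2t,\qquad z=5tL.
\]
Here $\log(e+pN/R)\le\log(e+np/4)\le2L$, so $Q\le9tL$. There are at most $(en/t)^t\le e^{tL}$ sets of size $t$. Also $L/p\ge L+1/p-1\ge\log(en)$. The total failure probability is therefore at most
\[
\sum_{t>1/p}4e^{-4tL}\le5(en)^{-4}\le n^{-2}.
\]
Assume that no failure occurs.

Let $h$ be a $T\times T$ matrix of inner products between two families of vectors of norm at most one. By Grothendieck's inequality, the strict upper triangles of $h/2$ and $h^\top/2$ lie in $\conv F$. Adding the two resulting bounds, and using $p\sum_ih_{ii}^2\le t$, gives
\begin{equation}\label{eq:block}
p\|h\|_F^2\le(1+\delta)\|h\|_\Omega^2+73C_1\delta^{-3}L|T|.
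\end{equation}
This also holds when $|T|\le1/p$, since then $p\|h\|_F^2\le|T|$.

Now let $a=\max_ia_i$, which we may assume positive. For integers $\alpha\ge0$, put
\[
T_\alpha=\{i:2^{-\alpha-1}a<a_i\le2^{-\alpha}a\}.
\]
Rows and columns outside these sets vanish. Divide the block $K[T_\alpha,T_\beta]$ by $a2^{-(\alpha+\beta)/2}$ and pad it with zeros to a square matrix on $T_\alpha\cup T_\beta$. Then \eqref{eq:block} applies to it. Undo the normalization and sum over $\alpha$ and $\beta$. The lemma follows because
\[
a^2\sum_{\alpha,\beta}2^{-\alpha-\beta}(|T_\alpha|+|T_\beta|)=4a^2\sum_\alpha2^{-\alpha}|T_\alpha|\le8a\sum_ia_i.\qedhere
\]
\end{proof}

\subsection{Balancing the rows}

\begin{lemma}[Partial scaling]\label{lem:scale}
Let $H$ be symmetric and $b\ge1$. At least one of the following holds.
\begin{enumerate}
\item[(i)] Deleting at most $b$ items leaves a diagonal matrix.
\item[(ii)] There is a diagonal matrix $D$ with diagonal entries in $(0,1]$, at most $b$ of them different from $1$, such that $K=DHD$ satisfies $\sum_jK_{ij}^2\le\|K\|_F^2/b$ for every $i$.
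\end{enumerate}
\end{lemma}

\begin{proof}
Take a maximum matching, with $\nu$ edges, in the graph of nonzero off-diagonal entries of $H$. If $2\nu\le b$, deleting its endpoints gives (i). Otherwise consider
\[
\varphi(u)=\frac12\log\sum_{i,j}H_{ij}^2e^{-u_i-u_j}+\frac1b\sum_iu_i,\qquad u\in[0,\infty)^n.
\]
The logarithm of the sum is at least the average of $\log H_{ij}^2-u_i-u_j$ over the matching. Thus $\varphi(u)-(\frac1b-\frac1{2\nu})\sum_iu_i$ is bounded below, and $\varphi$ attains its minimum. At a minimizer, put $D_{ii}=e^{-u_i/2}$ and $\rho_i=\sum_jK_{ij}^2/\|K\|_F^2$. Then $\partial_i\varphi=1/b-\rho_i$ is non-negative, and it vanishes whenever $u_i>0$. Since $\sum_i\rho_i=1$, at most $b$ of the $u_i$ are positive.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the event of Lemma~\ref{lem:matrix} with $\delta/3$ in place of $\delta$. This event does not involve $r$, $S$ or $X$. Put
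\[
H=X-S,\qquad b=8\cdot6912\,C_2\,\delta^{-5}rL/p,
\]
and apply Lemma~\ref{lem:scale}. We will discard at most $b+r\le2b$ items.

In case (i), also delete the $r$ remaining items with the largest $|H_{ii}|$, or all of them if there are fewer. What is left is a diagonal matrix whose absolute entries are at most $\tau/r$ and sum to at most $\tau$. Hence $\|H_U\|_F^2\le\tau^2/r$.

In case (ii), let $U=\{i:D_{ii}=1\}$ and $\Phi=\|K\|_F$. Then $\|H_U\|_F\le\Phi$ and $|K_{ij}|\le|H_{ij}|$. If $\Phi^2\le\tau^2/r$ we are done, so assume $\tau<\sqrt r\,\Phi$.

Let $s_1\ge s_2\ge\cdots$ be the absolute values of the negative eigenvalues of $K$. Since $X\succeq0$, we have $-K\preceq DSD$. By monotonicity of eigenvalues,
\[
s_k\le\lambda_k(DSD)=\lambda_k(S^{1/2}D^2S^{1/2})\le\lambda_k(S).
\]
Use this for $k>r$, and the Cauchy--Schwarz inequality for $k\le r$. The nuclear norm of $K$ then satisfies
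\[
\|K\|_*=\operatorname{Tr}K+2\sum_ks_k\le2\sqrt r\,\Phi+2\tau\le4\sqrt r\,\Phi.
\]

Write $K=O\Lambda O^\top$ with $O$ orthogonal and $\Lambda$ diagonal. Let $x_i$ and $y_i$ be the rows of $O|\Lambda|^{1/2}$ and $O|\Lambda|^{1/2}\operatorname{sgn}(\Lambda)$. Then $K_{ij}=\langle x_i,y_j\rangle$, and the numbers $a_i=\|x_i\|^2=\|y_i\|^2$ sum to $\|K\|_*$. At most $\delta b/16$ indices have $a_i>64\sqrt r\,\Phi/(\delta b)$. Replace $x_i$, $y_i$ and $a_i$ by zero at these indices. Each row and column of $K$ has squared norm at most $\Phi^2/b$, so this removes at most $\delta\Phi^2/8$ from $\|K\|_F^2$. Lemma~\ref{lem:matrix}, applied to the resulting matrix, gives
\begin{align*}
\Bigl(1-\frac\delta8\Bigr)p\Phi^2
&\le\Bigl(1+\frac\delta3\Bigr)\|H\|_\Omega^2+27C_2\delta^{-3}L\cdot\frac{256\,r\Phi^2}{\delta b}\\
&=\Bigl(1+\frac\delta3\Bigr)\|H\|_\Omega^2+\frac\delta8\,p\Phi^2.
\end{align*}
Since $(1+\delta/3)/(1-\delta/4)\le1+\delta$, we conclude that $\Phi^2\le(1+\delta)\|H\|_\Omega^2/p$.
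\end{proof}

\begin{corollary}[Information leakage at every fitted rank]\label{cor:exact}
Let $n\ge2$ and $1/n\le p\le1$. With probability at least $1-n^{-2}$, for all $r\ge1$, every positive semi-definite $S$ of rank at most $r$ has a determined set that omits at most $Cr\log(enp)/p$ items.
\end{corollary}

\begin{proof}
For each entry on which some completion differs from $S$, choose one such completion. If there is no such entry, we are done. Otherwise a generic convex combination $X$ of the chosen matrices is a completion that differs from $S$ on all these entries. Apply Theorem~\ref{thm:main} to $S$ and $X$ with $\delta=1$. The right side of \eqref{eq:main} is zero, so $X_U=S_U$ and $U$ is determined.
\end{proof}

\section{Optimality of the exceptional set}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $8/n\le p\le1/2$, $r\ge1$ and $b_0=\frac18\min\{n,r\log(np)/p\}$. There is a positive semi-definite matrix $S_0$ of rank at most $r$, depending only on $n,p,r$, such that both statements below hold with probability at least $1-ne^{-\sqrt n/16}$.
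\begin{enumerate}
\item[(i)] For every $M>0$ there is $X\succeq0$ such that
\[
\|(X-S_0)_U\|_F>M\Bigl(\|X-S_0\|_\Omega+\sum_i|(X-S_0)_{ii}|\Bigr)
\]
for all $U$ with $n-|U|<b_0$.
\item[(ii)] Some positive semi-definite $S$ of rank at most $r$ has no determined set with $n-|U|<b_0$.
\end{enumerate}
All matrices and competing fits can be chosen with non-negative factors.
\end{theorem}

\begin{proof}
Put $g=\lfloor\log(np)/(4p)\rfloor$ and $h=\min\{r,\lfloor n/(4g)\rfloor\}$. Both are at least one, and $gh\ge b_0$. Fix disjoint sets $A_1,\dots,A_h$ of size $g$.

For $k=1,\dots,h$ in turn, we look for a set $A_k'$ of $g$ items with no neighbors in $A_k$. It must avoid all the $A_l$ and all earlier $A_l'$, which leaves at least $n/2$ candidates. Their pairs with $A_k$ have not yet been examined. The number of suitable candidates is therefore binomial, with mean at least
\[
\tfrac n2(1-p)^g\ge\tfrac n2e^{-2pg}\ge\tfrac12\sqrt{n/p}\ge2g.
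\]
By the Chernoff bound, each step fails with probability at most $e^{-\sqrt n/16}$. Suppose all steps succeed. The blocks $A_k\times A_k'$ are unobserved and contain $gh$ disjoint pairs. Every $U$ with $n-|U|<b_0$ contains one of these pairs.

For (i), let $S_0=WW^\top$, where $w_i$ is the standard basis vector $\mathbf e_k$ on $A_k$ and is zero elsewhere. Obtain $X$ by changing the rows on each $A_k'$ to $\eta\mathbf e_k$. Then $X-S_0$ equals $\eta$ on the blocks $A_k\times A_k'$ and their transposes, equals $\eta^2$ on the blocks $A_k'\times A_k'$, and vanishes elsewhere. The left side in (i) is at least $\eta$ and the right side is at most $2Mn\eta^2$. Take $\eta>0$ small.

For (ii), let $S$ be the Gram matrix of the rows that equal $\mathbf e_k$ on $A_k\cup A_k'$ and zero elsewhere. Changing the rows on $A_k'$ to $\mathbf e_{h+k}$ gives a completion that differs from $S$ throughout the blocks $A_k\times A_k'$.
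\end{proof}

\paragraph{Remark.} The factor $1+\delta$ in \eqref{eq:main} cannot be replaced by a constant below one when $o(n)$ items are discarded. Let $S$ be the all-ones matrix, and let $X$ be block diagonal with two all-ones blocks of nearly equal size. Then $\tau=0$, and with high probability both $\|(X-S)_U\|_F^2$ and $\|X-S\|_\Omega^2/p$ equal $(\frac12+o(1))n^2$.

\section{Exact identifiability}

Both results in this appendix use one observation. Let $X$ and $S=WW^\top$ be positive semi-definite, and let $v\in\mathbb R^n$ be supported on $T$. Then
\begin{equation}\label{eq:kernel}
W^\top v=0\ \text{ and }\ X_T=S_T\quad\Longrightarrow\quad Xv=Sv=0,
\end{equation}
because $v^\top Xv=v^\top Sv=0$.

\subsection{A matrix fixed before sampling}

\begin{theorem}[A bound independent of $n$]\label{thm:fixed}
Fix $S=WW^\top$ with $W\in\mathbb R^{n\times r}$, and let $0<p\le1$. For every $b\ge Cr\log(2r)/p$, with probability at least $1-C/b^2$ some determined set omits at most $b$ items.
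\end{theorem}

\begin{proof}
Assume $b<n$, and let $k_0$ be minimal with $2^{k_0}b\ge n$. Since $\sum_{k\ge1}2^{-k}p\le p$, we can couple $\Omega$ so that it contains independent samples $\Omega_1,\dots,\Omega_{k_0}$ of densities $2^{-k}p$. We start with $U=\emptyset$ and reveal these samples in decreasing order of $k$.

In round $k$, write $m=2^kb$ and $q=2^{-k}p$, so that $mq=bp\ge Cr\log(2r)$. Suppose that $U$ is determined by the earlier samples and that its complement $B$ has at most $m$ items. We use $\Omega_k$ to find a determined set omitting at most $m/2$ items. We may assume $|B|>m/2$.

\emph{Pruning $U$.} Put $g=m/(8r)$. Choose $U'\subseteq U$ to maximize $|U'|-g\dim E$, where $E=\operatorname{span}\{w_j:j\in U'\}$. Comparison with $U$ shows that $|U\setminus U'|\le gr=m/8$. Comparison with subsets of $U'$ shows that every subspace of codimension $d$ in $E$ misses at least $gd$ of the rows indexed by $U'$.

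\emph{Connecting $B$ to $U'$.} Call $i\in B$ \emph{spanning} if the rows of its $\Omega_k$-neighbors in $U'$ span $E$. Generate these neighbors by giving each item of $U'$ an independent exponential clock of rate one, and stopping at time $-\log(1-q)\ge q$. While the span of the selected rows has codimension $d$ in $E$, this codimension falls by one at rate at least $gd$. Its expectation at the end is therefore at most
\[
re^{-gq}=re^{-bp/(8r)}\le1/16.
\]
The spanning events are independent over $i\in B$. With probability at least $1-e^{-m/48}$, at most $m/8$ items of $B$ fail to be spanning.

If $i$ is spanning and $j\in U'$, write $w_j=\sum_lc_lw_l$, where $l$ runs over the neighbors of $i$ in $U'$. For any completion $X$, apply \eqref{eq:kernel} with $T=U'$ and $v=\mathbf e_j-\sum_lc_l\mathbf e_l$. This gives $X_{ij}=\sum_lc_lX_{il}=\sum_lc_lS_{il}=S_{ij}$.

\emph{Inside $B$.} Apply Corollary~\ref{cor:exact} to $S_B$ and the pairs of $\Omega_k$ within $B$. With probability at least $1-4/m^2$, there is a determined set $B'\subseteq B$ with
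\[
|B\setminus B'|=O\Bigl(\frac{r\log(emq)}q\Bigr)=m\cdot O\Bigl(\frac{r\log(ebp)}{bp}\Bigr).
\]
This is at most $m/8$ when the constant in the theorem is large enough.

The union of $U'$ with the spanning items of $B'$ is determined, and it omits at most $3m/8$ items. This completes the round. Summing $e^{-m/48}+4/m^2$ over $m=2b,4b,\dots$ bounds the total failure probability by $C/b^2$.
\end{proof}

\subsection{Factors in general position}

\begin{theorem}[Threshold for complete identifiability]\label{thm:gp}
Let $n\to\infty$ and $1\le r=r(n)<n$.
\begin{enumerate}
\item[(i)] If $np\ge C(\log n+r\log r)$, then with high probability the following holds for all $W\in\mathbb R^{n\times r}$ in general position. The matrix $WW^\top$ is its own only completion, and the Jacobian of the observed entries, including the diagonal, has rank $nr-\binom r2$ at $W$.
\item[(ii)] If $np\le c(\log n+r\log r)$ and $p\le1/2$, then with high probability there is a nonempty open set of positive $W\in\mathbb R^{n\times r}$ for which $WW^\top$ has another completion.
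\end{enumerate}
\end{theorem}

\begin{proof}
(i) For large $C$, the exceptional sets in Corollary~\ref{cor:exact}, and in Theorem~\ref{thm:main} with $\delta=1$, have at most $n/4$ items. For a fixed $B$ with $1\le|B|\le n/4$, the probability that fewer than $\frac38np|B|$ observed pairs leave $B$ is at most $e^{-3np|B|/32}$. Since $\frac38np\ge r$, a union bound shows that with high probability
\begin{equation}\label{eq:expand}
\text{every such $B$ contains an item with at least $r$ neighbors outside $B$.}
\end{equation}

Let $U$ be a largest determined set for $S=WW^\top$, and suppose $U\ne[n]$. By \eqref{eq:expand}, some $i\notin U$ has $r$ neighbors in $U$. By general position, $w_i=\sum_lc_lw_l$ over these neighbors. Every completion $X$ agrees with $S$ on the principal submatrix formed by $i$ and these neighbors. Thus \eqref{eq:kernel} gives $X_{ij}=\sum_lc_lX_{lj}=S_{ij}$ for all $j\in U$. So $U\cup\{i\}$ is determined, a contradiction.

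Now let $V$ lie in the kernel of the Jacobian. This means that
\[
H=WV^\top+VW^\top=\tfrac12(W+V)(W+V)^\top-\tfrac12(W-V)(W-V)^\top
\]
vanishes on $\Omega$ and on the diagonal. Theorem~\ref{thm:main} gives $H_U=0$ for some $U$ with $|U|\ge3n/4\ge r$. Let $W_1$ and $V_1$ consist of the rows indexed by $U$, and let $P$ be a left inverse of $W_1$. Multiplying $H_U=0$ on the right by $P^\top$ gives $V_1=W_1A$ with $A=-V_1^\top P^\top$. Substituting back shows that $A+A^\top=0$.

The matrix $V'=V-WA$ is thus also in the kernel, and it has at most $n/4$ nonzero rows. If it has any, then by \eqref{eq:expand} some nonzero row $v_i'$ has $r$ neighbors $l$ with $v_l'=0$. For these neighbors $\langle v_i',w_l\rangle=0$, which forces $v_i'=0$. Hence $V'=0$. The kernel is therefore $\{WA:A^\top=-A\}$, which has dimension $\binom r2$.

(ii) By passing to subsequences, it suffices to treat two cases. If $r\log r\le\log n$, then for small $c$ some item has no neighbors with high probability. For any positive $W$, replace the row of this item by a vector of the same length along a new coordinate. This gives another completion.

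If $r\log r>\log n$, then $r\to\infty$ and $p\le p':=\min\{1/2,2cr\log r/n\}$. For small $c$, the chromatic number bound at density $p'$ shows that with high probability $\Omega$ has a proper coloring with $r$ colors. Let row $i$ of $W_0$ be $\mathbf e_k$, where $k$ is the color of $i$. Then $W_0W_0^\top$ agrees with $I_n$ on $\Omega$ and on the diagonal. For every $W$ near $W_0$, setting the unobserved entries of $WW^\top$ to zero therefore gives a positive definite completion. It has rank $n>r$, so it differs from $WW^\top$. Every neighborhood of $W_0$ contains an open set of positive factors.
\end{proof}

\end{document}
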